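# Beyond PCA++: The Exact Price of Background Noise in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive pairs share a low-dimensional signal and carry independent backgrounds. Wu, Sun and Yang found the limiting subspace error of their estimator PCA++ when the background has fixed rank and distinct, detectable spikes. We determine the smallest error that any estimator can guarantee, over much larger classes of backgrounds. At a fixed aspect ratio, the minimax risk solves an explicit scalar equation, even when the background has arbitrary rank and strength. One polynomial-time estimator attains it without knowing the signal or background strengths. For low-rank backgrounds, it halves the recovery threshold of PCA++ and has strictly smaller error. In the growing-spike regime, we find the exact risk for backgrounds of rank proportional to the sample size. It jumps to one when that rank passes the number of pairs.

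## 1 Introduction

Two recordings of one object agree on its content and differ in their nuisance variation. Contrastive methods use this agreement to find the content. Nuisance variation can be strong and can occupy many directions, so it is natural to ask how much accuracy it must cost.

**PCA++ and its guarantee.** Wu, Sun and Yang [1] study $n$ pairs in $\mathbb R^d$ with a shared $k$-dimensional signal whose weakest spike is $\lambda_k$. Their method maximizes alignment under a uniformity constraint built from one view. Suppose that $d/n\to c$, the background has fixed rank, and all spikes are fixed, distinct and at least $\sqrt c$. Their main result [1, Theorem 4.2] gives the limiting squared subspace error $\operatorname{err}(\lambda_k,c)$, where

$$
\operatorname{err}(\lambda,c)=1-\frac{1-c\lambda^{-2}}{1+c\lambda^{-1}}=\frac{c(1+\lambda)}{\lambda(\lambda+c)}. \tag{1.1}
$$

For growing spikes with $d/(n\lambda_k)\to c_A$, their limit is $c_A/(1+c_A)$ [1, Theorem 4.4].

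**Using both views.** These limits are exact for PCA++, so a smaller error requires another estimator. We use the sum of the two views, which strengthens the signal, and their difference, which contains no signal. The best weighting of the two depends on the background. We show that a weighting tuned to a least favorable isotropic background works for every background in the class.

**Theoretical guarantees.** Our contributions are the following.

1. For backgrounds of rank $o(n)$ and any strength, the minimax risk tends to $\min\{1,\operatorname{err}(2\lambda_k,c)\}$. This is strictly below (1.1) under the hypotheses of [1]. Distinct or detectable spikes are not required.
2. More generally, we find the exact risk when all but $o(n)$ background eigenvalues are at most $\tau$, for every $\tau\in[0,\infty]$. With no restriction on the background spectrum, nontrivial recovery is possible exactly when $c<2\lambda_k^2/(1+2\lambda_k+2\lambda_k^2)$.
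3. One estimator attains all these risks without knowing $\tau$ or the signal spikes.
4. For growing spikes and background rank $\beta n$, the minimax risk tends to $c_A/(c_A+2-\beta)$ if $\beta<1$, and to $1$ if $\beta>1$.

### 1.1 Related work

**Contrastive PCA and spiked models.** Weighted differences of covariance matrices come from cPCA [2]. The sum–difference transformation is classical and is discussed in an appendix of [1]. For fixed rank and distinct spikes, $\operatorname{err}(2\lambda_k,c)$ is what Paul's formula [3] gives for the sums, once the signal eigenvectors are identified. The analogous growing-spike formula is in [4]. Our contribution is optimality among all estimators, uniformity over backgrounds, and the treatment of large rank.

**Random effects.** The model is a one-way random effects design with groups of size two. Fan, Johnstone and Sun [5] analyze outliers of linear combinations of its two sample covariances, and search over such combinations to remove eigenvector bias. Fan, Sun and Wang [6] allow a general bounded bulk spectrum. Our Lemma A.2 is an overlap calculation of this type, using the Schur complement method of [3]. It also allows unbounded backgrounds and a growing number of background spikes.

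**Fisher matrices.** Our threshold at $\tau=\infty$ coincides with the outlier threshold of a spiked Fisher matrix [7, 8]. Testing and denoising with such matrices are studied in [9, 10]. We know of no earlier determination of the minimax subspace risk considered here.

**Several data sets.** Optimal positive weights for PCA lead to scalar equations resembling ours [11, 12]. Here one weight can be negative, and the background is chosen adversarially. Yoon et al. [13] treat two covariances with finitely many partially shared spikes. Song, Yang and Ma [14] obtain minimax rates, up to constants, in the different two-view JIVE model.

## 2 Contrastive Factor Model

As in [1], the observations are

$$
x_i=Aw_i+Bh_i+\varepsilon_i,\qquad x_i^+=Aw_i+Bh_i'+\varepsilon_i',\qquad i=1,\dots,n.
$$

Here $A=V\Lambda^{1/2}$, the columns $v_1,\dots,v_k$ of $V$ are orthonormal, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with $\lambda_1\ge\dots\ge\lambda_k>0$. The rank $k$ is fixed and known. The matrix $B$ may have any number of columns. The target is $\mathcal U_A=\operatorname{range}V$.

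**Assumption 2.1 (Orthogonality).** $V^\top B=0$.

**Assumption 2.2 (Gaussian factors and noise).** All the vectors $w_i,h_i,h_i',\varepsilon_i,\varepsilon_i'$ are independent and standard Gaussian.

**Assumption 2.3 (Background class).** At most $m$ eigenvalues of $BB^\top$ exceed $\tau\in[0,\infty]$.

**On the first two assumptions.** These are the model assumptions of [1]. Orthogonality cannot simply be deleted when $\tau=\infty$: taking $BB^\top=\sigma I$ with $\sigma\to\infty$ erases all information about $V$.

**On the background class.** The setting of [1] has $\tau=0$ and fixed $m$. When $\tau=\infty$, Assumption 2.3 is empty and we may take $m=0$.

The loss is the squared sine of the largest principal angle. For a $k$-dimensional subspace $\mathcal U$, it equals

$$
\operatorname{dist}(\mathcal U,\mathcal U_A)^2=1-\min_{u\in\mathcal U,\ \|u\|=1}\|V^\top u\|^2 .
$$

Let $\Theta(m,\tau)$ be the set of admissible pairs $(V,B)$, and define

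$$
\mathcal R_n(m,\tau)=\inf_{\widehat{\mathcal U}}\ \sup_{\Theta(m,\tau)}\mathbb E\operatorname{dist}(\widehat{\mathcal U},\mathcal U_A)^2 .
$$

The infimum includes estimators that know $\Lambda$, $m$ and $\tau$.

## 3 Contrastive PCA from Both Views

Let $X,X^+\in\mathbb R^{n\times d}$ be the data matrices, and put

$$
Y_1=(X+X^+)/\sqrt2,\qquad Y_2=(X-X^+)/\sqrt2,\qquad \Sigma=I+BB^\top .
$$

The matrices $Y_1,Y_2$ are independent. Their rows are Gaussian with covariances $\Sigma_1=\Sigma+2AA^\top$ and $\Sigma_2=\Sigma$. Write $S_i=Y_i^\top Y_i/n$. Then $S^+=(S_1-S_2)/2$ is the contrastive covariance of [1], and $\bar S=(S_1+S_2)/2$ is the pooled covariance of the two views.

Our first estimator collects candidate directions over a grid of weights. It then combines them on held-out pairs, following the general idea of aggregation [15].

**Algorithm 1 (Aggregated PCA++).** The inputs are $k$ and an integer $s\ge k$.

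1. Put $L=\lceil(n/s)^{1/8}\rceil$ and hold out $n_2=\lfloor n/L\rfloor$ pairs. Form $S_h^+,\bar S_h$ from these pairs, and $S_1,S_2,\bar S$ from the others.
2. For every $\alpha\in\{i/L:i\in\mathbb Z,\ |i|\le L^2\}^2$, solve
$$
\max_{U\in\mathbb R^{d\times s}}\operatorname{tr}U^\top(\alpha_1S_1+\alpha_2S_2-I)U\quad\text{s.t.}\quad U^\top(I+\bar S)U=I_s .
$$
Let $\mathcal D$ be the span of the columns of all these solutions.
3. Among $d\times k$ matrices with columns in $\mathcal D$, solve
$$
\max_U\ \operatorname{tr}U^\top S_h^+U\quad\text{s.t.}\quad U^\top(I+\bar S_h/L)U=I_k ,
$$
and return the column span.

This requires $O(\sqrt n)$ generalized eigendecompositions. When $d\gg n$, a simpler procedure is available in sample space.

**Algorithm 2 (Gram estimator).** The only input is $k$.

1. Put $Y=\binom{Y_1}{Y_2}$, $K=YY^\top$, $\epsilon=(n/d)^{1/4}$ and $\widetilde K=K-(1-\epsilon)\lambda_{\min}(K)I$.
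2. Using $n\times n$ blocks, form $K_\star=\widetilde K_{11}-\widetilde K_{12}\widetilde K_{22}^{-1}\widetilde K_{21}$. Let $\widehat W$ contain its top $k$ orthonormal eigenvectors.
3. Return the range of $Y^\top K^{-1}\binom{\widehat W}{0}$.

## 4 The Minimax Risk and Its Attainment

**I. Fixed aspect ratio regime.** For $\lambda>0$ and $r\in(0,1]$, set $t_\tau=1/(1+\tau)$ and

$$
F(r,t)=\sum_{\ell\in\{1+2\lambda,\,1\}}\frac{r(\ell t-1)^2}{r+(1-r)\ell t},\qquad \Psi(r)=\min_{t_\tau\le t\le1}F(r,t).
$$

Both summands decrease for $t<1/(1+2\lambda)$, so the minimum may be restricted to $t\ge1/(1+2\lambda)$. There $F$ is continuous, strictly increasing in $r$, and tends uniformly to zero as $r\to0$. Thus $\Psi$ is an increasing homeomorphism from $(0,1]$ onto $(0,c^*]$, where $c^*=\Psi(1)$. Minimizing the quadratic $F(1,\cdot)$ gives

$$
c^*(\lambda,\tau)=
\begin{cases}
\dfrac{(2\lambda-\tau)^2+\tau^2}{(1+\tau)^2},&\tau\le\dfrac{\lambda(1+2\lambda)}{1+\lambda},\\[3mm]
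\dfrac{2\lambda^2}{1+2\lambda+2\lambda^2},&\text{otherwise.}
\end{cases} \tag{4.1}
$$

Define $R(\lambda,c,\tau)=\Psi^{-1}(c)$ for $c<c^*$, and $R(\lambda,c,\tau)=1$ for $c\ge c^*$.

**Theorem 4.1 (Exact minimax subspace error).** *Fix $\Lambda$ and $\tau\in[0,\infty]$. Suppose $d/n\to c\in(0,\infty)$ and $m=o(n)$. Under Assumptions 2.1–2.3,*

$$
\mathcal R_n(m,\tau)\longrightarrow R(\lambda_k,c,\tau).
$$

*If $k+m\le s=o(n)$, the maximal risk of Algorithm 1 has the same limit. Moreover, along any parameter sequence for which the spectral distribution of $\Sigma^{-1}$ converges, its output satisfies*

$$
\limsup_n\operatorname{dist}(\widehat{\mathcal U},\mathcal U_A)^2\le R(\lambda_k,c,\tau)\quad\text{a.s.}
$$

When $\tau=0$, the convergence condition is automatic, and solving $F(r,1)=c$ gives

$$
R(\lambda,c,0)=\min\{1,\operatorname{err}(2\lambda,c)\}.
$$

The function (1.1) is strictly decreasing in $\lambda$. Hence Theorem 4.1 strictly improves the almost sure error of [1, Theorem 4.2] throughout its range, and lowers the threshold from $\sqrt c$ to $\sqrt c/2$. For example, at $\lambda_k=10$ and $c=1.8$, a setting simulated in [1], the limiting squared error falls from $0.168$ to $0.087$.

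For every $\tau$, the proof exhibits a least favorable background that is isotropic on $\mathcal U_A^\perp$. Its strength is less than $2\lambda_k$, even when unbounded backgrounds are allowed.

**II. Growing-spike regime.** The spikes now depend on $n$, and $\lambda_1/\lambda_k$ may be unbounded.

**Theorem 4.2 (Exact risk with proportional background rank).** *Fix $\tau<\infty$. Suppose $d/n\to\infty$, $d/(n\lambda_k)\to c_A\in(0,\infty)$ and $m/n\to\beta\in[0,\infty)\setminus\{1\}$. Under Assumptions 2.1–2.3,*

$$
\mathcal R_n(m,\tau)\longrightarrow
\begin{cases}
\dfrac{(1+\tau)c_A}{(1+\tau)c_A+2-\beta},&\beta<1,\\[3mm]
1,&\beta>1.
\end{cases}
$$

*Algorithm 2 attains this risk. Along every parameter sequence, the limit superior of its loss is almost surely at most this value.*

In the setting of [1, Theorem 4.4], the error improves from $c_A/(1+c_A)$ to $c_A/(2+c_A)$. For $\tau=0$, it stays strictly below $c_A/(1+c_A)$ for every $\beta<1$.

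## 5 Discussion and Future Work

**What limits recovery.** Adding $o(n)$ background directions costs nothing asymptotically, however strong they are. At a fixed aspect ratio, the hardest backgrounds are broad and of moderate strength. The uniformity constraints in Algorithm 1 keep the eigenproblems bounded, which makes the guarantee uniform in background strength.

**Limitations and future work.** At a fixed aspect ratio with $m$ proportional to $n$, Theorem 4.1 only places the risk between $R(\lambda_k,c,\tau)$ and $R(\lambda_k,c,\infty)$. We also leave open the case $\beta=1$ in Theorem 4.2 and non-Gaussian data. The grid in Algorithm 1 is chosen for the proof, and we make no claim about its finite-sample performance.

## References

[1] M. Wu, Q. Sun, A. Y. Yang. PCA++: How uniformity induces robustness to background noise in contrastive learning. NeurIPS, 2025. arXiv:2511.12278.

[2] A. Abid, M. J. Zhang, V. K. Bagaria, J. Zou. Exploring patterns enriched in a dataset with contrastive principal component analysis. *Nat. Commun.* 9, 2018.

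[3] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17, 2007.

[4] D. Shen, H. Shen, H. Zhu, J. S. Marron. The statistics and mathematics of high dimension low sample size asymptotics. *Statist. Sinica* 26, 2016.

[5] Z. Fan, I. M. Johnstone, Y. Sun. Spiked covariances and principal components analysis in high-dimensional random effects models. arXiv:1806.09529.

[6] Z. Fan, Y. Sun, Z. Wang. Principal components in linear mixed models with general bulk. arXiv:1903.09592.

[7] R. R. Nadakuditi, J. W. Silverstein. Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples. *IEEE J. Sel. Top. Signal Process.* 4, 2010.

[8] Q. Wang, J. Yao. Extreme eigenvalues of large-dimensional spiked Fisher matrices with application. *Ann. Statist.* 45, 2017.

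[9] I. M. Johnstone, A. Onatski. Testing in high-dimensional spiked models. *Ann. Statist.* 48, 2020.

[10] M. Gavish, W. Leeb, E. Romanov. Matrix denoising with partial noise statistics: optimal singular value shrinkage of spiked F-matrices. *Inf. Inference* 12, 2023.

[11] D. Hong, F. Yang, J. A. Fessler, L. Balzano. Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.* 5, 2023.

[12] T. Z. Baharav, P. B. Nicol, R. A. Irizarry, R. Ma. Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.

[13] C. Yoon, M. Kim, S. Jung, J. Ahn. Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123.

[14] X. Song, Y. Yang, C. Ma. Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

[15] A. Nemirovski. Topics in non-parametric statistics. *Lecture Notes in Math.* 1738, 2000.

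[16] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

[17] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

[18] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[19] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.

[20] J. W. Silverstein, Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.

# Appendix

## A Proofs

Write $\|u\|_M^2=u^\top Mu$. Random limits and $O(\cdot),o(\cdot)$ statements hold almost surely, and random inequalities hold for all large $n$. Routine Gaussian estimates follow from Lemma B.1 and Borel–Cantelli.

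Split $\mathbb R^d=\mathcal U_A\oplus\mathcal O\oplus\mathcal E$, where $\mathcal E$ is spanned by the top $m$ eigenvectors of $BB^\top$ in $\mathcal U_A^\perp$. Put $p=\dim\mathcal O=d-k-m$. In an adapted orthonormal basis,

$$
\Sigma=\operatorname{diag}(I_k,T^{-1},\Sigma_{\mathcal E}),\qquad
Y_i=\big[\,\Xi_i,\ G_iT^{-1/2},\ E_i\Sigma_{\mathcal E}^{1/2}\,\big]. \tag{A.1}
$$

The matrix $T$ is positive definite with spectrum in $[t_\tau,1]$. The matrices $G_i,E_i$ are standard Gaussian. The $j$th columns of $\Xi_1$ and $\Xi_2$ are $N(0,(1+2\lambda_j)I)$ and $N(0,I)$. All columns of these six matrices are independent.

### A.1 Lemma A.1

Assume $c<c^*(\lambda_k,\tau)$. Put $R=R(\lambda_k,c,\tau)$, $\kappa=(1-R)/R$ and $\ell=1+2\lambda_k$. Let $t_0$ minimize $F(R,\cdot)$ on $[t_\tau,1]$, and define

$$
b_1=\frac{\ell t_0-1}{1+\kappa\ell t_0},\qquad b_2=\frac{t_0-1}{1+\kappa t_0}.
$$

Fix $j\le k$ and a probability measure $H$ on $[t_\tau,1]$. With $(\ell_1,\ell_2)=(1+2\lambda_j,1)$, set

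$$
\mu=\sum_i\ell_ib_i,\qquad D(t)=\mu t-b_1-b_2,
$$

$$
\delta=c\int\frac{dH}{D},\qquad \chi=c\|b\|^2\int\frac{dH}{D^2},\qquad
\rho=\frac{c\sum_i\ell_ib_i^2}{1-\chi}\int\frac{t\,dH}{D^2}.
$$

The number $\rho$ will be the squared tangent of the estimation angle. The next lemma bounds it for every background spectrum.

**Lemma A.1 (Least favorable spectrum).** *We have $\mu>0$, $D>0$ on $[t_\tau,1]$, $\chi<1$, $1+b_i\delta>0$ for $i=1,2$, and $\rho\le R/(1-R)$. If $j=k$ and $H$ is the point mass at $t_0$, then $\delta=1$ and $\rho=R/(1-R)$.*

**Proof.** Let

$$
\phi(t)=F(R,t)=\frac{(\ell t-1)^2}{1+\kappa\ell t}+\frac{(t-1)^2}{1+\kappa t}.
$$

The summands are convex on $[0,\infty)$, with unique minima at $1/\ell$ and $1$. Hence $\phi'<0$ on $[0,1/\ell]$ and $\phi'(1)>0$. It follows that

$$
t_0>1/\ell,\qquad 0<b_1<1/\kappa,\qquad -1<b_2\le0 .
$$

It also follows that $\phi'(t_0)\ge0$, with equality unless $t_0=t_\tau$.

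Put $Q(t)=\sum_ib_i^2(1+\kappa\ell_it)$, and first take $j=k$. The inequality $2bx-b^2y\le x^2/y$ gives $2D-Q\le\phi$ on $[0,\infty)$. Also $D(t_0)=Q(t_0)=\phi(t_0)=c$. So the affine function $2D-Q$ is the tangent to $\phi$ at $t_0$, and

$$
2D(t)-Q(t)\ge c\qquad(t_\tau\le t\le1). \tag{A.2}
$$

Its slope $2\mu-\kappa\sum_i\ell_ib_i^2$ is nonnegative, so $\mu>0$. Further, $\|b\|^2=Q(0)<Q(t_0)=c$.

Passing to a general $j$ does not decrease $\mu$ or $D$, and adds $(\ell_1-\ell)b_1(2-\kappa b_1)t\ge0$ to $2D-Q$. Thus (A.2) holds for every $j$. It implies

$$
D\ge\frac{\|b\|^2+c}{2}>\sqrt c\,\|b\|,\qquad D^2\ge cQ .
$$

The first inequality gives $D>0$ and $\chi<1$. The second gives

$$
\chi+\kappa(1-\chi)\rho=c\int\frac{Q}{D^2}\,dH\le1,
$$

so $\rho\le1/\kappa=R/(1-R)$. The point mass assertions follow from $D(t_0)=Q(t_0)=c$.

It remains to prove $|b_2|\delta<1$. If $t_0=t_\tau$, then $D\ge D(t_0)\ge c$, so $\delta\le1$. Otherwise $t_0$ is a global minimizer of $\phi$, so $c\le\phi(1/\ell)<1$. In that case $D>\sqrt c\,\|b\|$ gives $|b_2|\delta\le\sqrt c<1$. ∎

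### A.2 Lemma A.2

Keep the preceding notation, and set

$$
a_i=\frac{b_i}{1+b_i\delta},\qquad P_j=\mu I-a_1S_1-a_2S_2 .
$$

The quantities $\mu,a_i,\rho$ depend on $j$. We write $\rho_j$ when necessary.

**Lemma A.2 (Approximate signal eigenvectors).** *Suppose $d/n\to c$, $m=o(n)$, and the spectral distribution of $T$ converges to $H$. There is $\gamma>0$ such that $P_j\succeq\gamma\Sigma$ as quadratic forms on $\mathcal O$. There are also vectors $u_j=v_j+y_j$, with $y_j\in\mathcal O$, such that*

$$
\|\Sigma^{-1/2}P_ju_j\|\to0,\qquad \|u_j\|_\Sigma=O(1),\qquad y_j^\top y_{j'}\to\rho_j\mathbf 1\{j=j'\}.
$$

**Proof.** Fix $j$, and define

$$
W_i=G_i^\top G_i/n,\qquad M(x)=xT-\sum_ia_iW_i,\qquad e(\zeta)=\sum_i\frac{a_i}{1-a_i\zeta}.
$$

We have $1-a_i\delta>0$ and $a_i/(1-a_i\delta)=b_i$. Thus $D(t)=\mu t-e(\delta)$ and $e'(\delta)=\|b\|^2$. The $\mathcal O$ block of $P_j$ is $T^{-1/2}M(\mu)T^{-1/2}$.

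**Step 1: a spectral gap.** For small $\eta>0$, let $\delta_\eta=c\int(D-\eta)^{-1}dH$. The derivative of $e(\delta_\eta)-\eta$ at zero is $\chi-1<0$. We can therefore fix $0<\eta<\min D$, $\delta'>\delta_\eta$ and $\gamma>0$ with

$$
a_i\delta'<1,\qquad e(\delta')-e(\delta)-\eta\le-2\gamma .
$$

Apply Lemma B.2 to $G_1$ and then to $G_2$, each time conditioning on the other variables. This gives

$$
\mathbb P\big(\lambda_{\min}M(\mu)<\gamma\big)\le
4\,\mathbb P\Big(\exists\,\|u\|=1:\ \sum_ia_i(\sigma_i+\omega_i)_+^2>\mu u^\top Tu-\gamma\Big). \tag{A.3}
$$

Here $\sigma_i\ge0$ with $n\sigma_i^2$ chi-square on $n$ degrees of freedom, and $\omega=\Omega^\top u$ with $\sqrt n\,\Omega$ a $p\times2$ standard Gaussian matrix.

Outside an event of exponentially small probability, $\Omega^\top(D(T)-\eta I)^{-1}\Omega\preceq\delta'I_2$. Equivalently, $\Omega\Omega^\top\preceq\delta'(D(T)-\eta I)$. Then every unit vector satisfies

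$$
\mu u^\top Tu\ge e(\delta)+\eta+\|\omega\|^2/\delta'.
$$

For $a\delta'<1$ and $\sigma\ge0$, maximizing over the real variable $w$ gives

$$
a(\sigma+w)_+^2-w^2/\delta'\le\frac{a\sigma^2}{1-a\delta'}.
$$

Consequently,

$$
\sum_ia_i(\sigma_i+\omega_i)_+^2-\mu u^\top Tu\le\sum_i\frac{a_i\sigma_i^2}{1-a_i\delta'}-e(\delta)-\eta .
$$

Since $\sigma_i^2$ concentrates at $1$, the right side is at most $-\gamma$ except with exponentially small probability. By (A.3), $M(\mu)\succeq\gamma I$. This proves the first assertion.

The same argument applies after deleting one row of $G_1$ or $G_2$. By a union bound and $\|T\|\le1$, the matrix $M(x)$ and all its versions with one row deleted are at least $\gamma I/2$ whenever $|x-\mu|\le\gamma/2$.

**Step 2: resolvent traces.** Consider

$$
\zeta=c\int\frac{dH(t)}{xt-z-e(\zeta)}. \tag{A.4}
$$

This holds at $(\zeta,x,z)=(\delta,\mu,0)$, where the $\zeta$ derivative of the right side is $\chi<1$. The implicit function theorem gives a local analytic solution $\zeta(x,z)$, real for real arguments, with

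$$
\partial_z\zeta(\mu,0)=\frac{c\int D^{-2}dH}{1-\chi}>0,\qquad
\partial_x\zeta(\mu,0)=-\frac{c\int tD^{-2}dH}{1-\chi}. \tag{A.5}
$$

For real $x$ near $\mu$ and small $y>0$, the value $\zeta(x,\mathrm iy)$ therefore lies in the upper half-plane. By Lemma B.3, it is the limit of $n^{-1}\operatorname{tr}(M(x)-\mathrm iy)^{-1}$. The gap in Step 1 allows us to let $y\downarrow0$, which gives

$$
n^{-1}\operatorname{tr}M(x)^{-1}\to\zeta(x):=\zeta(x,0).
$$

For a row $g^\top$ of $G_i$, the matrix $M_g=M(x)+a_igg^\top/n$ is independent of $g$. The inverses of $M_g$ and $M(x)$ are bounded and differ by rank at most one. Hence $\theta_g=g^\top M_g^{-1}g/n\to\zeta(x)$, uniformly over the rows. The Sherman–Morrison formula gives $g^\top M(x)^{-1}g/n=\theta_g/(1-a_i\theta_g)$. Averaging over the rows yields

$$
n^{-1}\operatorname{tr}W_iM(x)^{-1}\to\frac{\zeta(x)}{1-a_i\zeta(x)}. \tag{A.6}
$$

**Step 3: the vector.** Let $\xi_i$ be the $j$th column of $\Xi_i$, and put

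$$
q=\frac1n\sum_ia_iG_i^\top\xi_i,\qquad y_j=T^{1/2}M(\mu)^{-1}q .
$$

Then $\|q\|=O(1)$ and $\|y_j\|_\Sigma=\|M(\mu)^{-1}q\|=O(1)$. By construction, the $\mathcal O$ component of $P_ju_j$ is zero.

Given $G_1,G_2$, the vector $q$ is centered Gaussian with covariance $n^{-1}\sum_ia_i^2\ell_iW_i$. By (A.6), for each $x$ near $\mu$,

$$
f_n(x):=\sum_ia_i\frac{\|\xi_i\|^2}{n}+q^\top M(x)^{-1}q\ \longrightarrow\ f(x):=\sum_i\frac{\ell_ia_i}{1-a_i\zeta(x)}.
$$

Since $f(\mu)=\mu$, we get $v_j^\top P_ju_j=\mu-f_n(\mu)\to0$. The functions $f_n$ are convex near $\mu$, so their derivatives at $\mu$ also converge. By (A.5),

$$
\|y_j\|^2=-f_n'(\mu)\to-\zeta'(\mu)\sum_i\ell_ib_i^2=\rho .
$$

The remaining $k+m-1$ coordinates of $\Sigma^{-1/2}P_ju_j$ have the form $-n^{-1}\sum_ia_ig_i^\top Y_iu_j$, where $g_i$ is another column of $\Xi_i$ or a column of $E_i$. These columns are independent of the vectors $Y_iu_j=\xi_i+G_iM(\mu)^{-1}q$, whose norms are $O(\sqrt n)$. Conditionally, the coordinates are independent centered Gaussians of variance $O(1/n)$. Their sum of squares tends to zero because $m=o(n)$.

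Finally, let $j'\ne j$. Given $G_1,G_2$ and $y_j$, the product $y_j^\top y_{j'}$ is centered Gaussian with variance $O(1/n)$. It therefore tends to zero. ∎

### A.3 Lemma A.3

**Lemma A.3 (Reduction to one spike).** *Consider the model with one spike $\lambda_k$ in dimension $d-k+1$, with data $Y$. For any prior on pairs $(v,B)$ in its class $\Theta(m,\tau)$, the risk of the original problem satisfies*

$$
\mathcal R_n(m,\tau)\ge1-\mathbb E\big\|\mathbb E[vv^\top\mid Y]\big\|.
$$

**Proof.** Fix $v_1,\dots,v_{k-1}$, and place $v_k=v$ and $B$ in their orthogonal complement. The data along the fixed directions are independent of $(v,Y)$. Every $k$-dimensional estimate contains a unit vector $\hat u$ orthogonal to those directions, so its loss is at least $1-(\hat u^\top v)^2$. Now condition on the data. ∎

### A.4 Proof of Theorem 4.1

For the upper bound we may assume $c<c^*$. It suffices to prove the almost sure assertion. Indeed, every parameter sequence has a subsequence along which the spectral distribution of $T$ converges, and the loss is bounded. Since $s=o(n)$, we have $L\to\infty$ and $n-n_2\sim n$. Thus Lemma A.2 applies to the first part of the sample.

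**Step 1: the uniformity matrix.** Put $N=I+\bar S$. We claim that

$$
C^{-1}\Sigma\preceq N\preceq C\Sigma . \tag{A.7}
$$

The upper bound follows from $\Sigma\succeq I$, $\Sigma_i\preceq(1+2\lambda_1)\Sigma$ and Lemma B.1. For the lower bound, (4.1) shows that $c<1$ or $\tau<\infty$.

If $c<1$, Lemma B.1 gives $S_2\succeq\Sigma/C$. If $\tau<\infty$, write $u=u'+u''$ with $u'\perp\mathcal E$ and $u''\in\mathcal E$. Then $\|u'\|_\Sigma\le\sqrt{1+\tau}\,\|u\|$. Since $\dim\mathcal E=o(n)$,

$$
\|u''\|_\Sigma\le2\|u''\|_{S_2}\le2\|u\|_{S_2}+C\|u'\|_\Sigma .
$$

This proves (A.7).

**Step 2: the candidate space.** Fix $j$. For large $n$, there is a grid point $\alpha$ with $|\alpha_i-a_i/\mu|\le1/L$. Set

$$
Z=N^{-1/2}(I-\alpha_1S_1-\alpha_2S_2)N^{-1/2}.
$$

Since $S_1+S_2\preceq2N$, this matrix differs from $N^{-1/2}P_jN^{-1/2}/\mu$ by at most $2/L$ in operator norm. Lemma A.2 and (A.7) give $\|ZN^{1/2}u_j\|\to0$.

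They also show that $Z$ is bounded below by a positive constant on $N^{1/2}\mathcal O$, a space of codimension $k+m\le s$. So all eigenvalues of $Z$ other than the $s$ smallest are at least this constant. Hence $N^{1/2}u_j$ is within $o(1)$ of the span of the bottom $s$ eigenvectors.

The image of that span under $N^{-1/2}$ lies in $\mathcal D$. By (A.7), there is $\hat u_j\in\mathcal D$ with $\|\hat u_j-u_j\|_\Sigma\to0$. Lemmas A.1 and A.2 show that $U=[\hat u_1,\dots,\hat u_k]$ satisfies

$$
V^\top U\to I_k,\qquad \limsup\|U\|^2\le\frac1{1-R},\qquad \|U^\top\Sigma U\|=O(1). \tag{A.8}
$$

**Step 3: aggregation.** We have $\dim\mathcal D\le9sL^4=O(n/L^4)$, so $\dim\mathcal D/n_2=O(L^{-3})$. Condition on $\mathcal D$, and apply Lemma B.1(a) with $x^2=n_2L^{-3}\gtrsim\sqrt n$. On $\mathcal D$, the held-out version of $S_i$ lies between $(1-\eta)\Sigma_i$ and $(1+\eta)\Sigma_i$, with $\eta=O(L^{-3/2})$.

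Put $N_h=I+\bar S_h/L$. As quadratic forms on $\mathcal D$,

$$
\pm(S_h^+-AA^\top)\preceq2\eta\bar S_h\preceq2\eta LN_h,\qquad I\preceq N_h\preceq I+C\Sigma/L . \tag{A.9}
$$

Let the columns of $O$ be an orthonormal basis of $\mathcal D$, and put $N_0=O^\top N_hO$ and $J=N_0^{-1/2}O^\top V$. Since $\eta L\to0$,

$$
N_0^{-1/2}O^\top S_h^+ON_0^{-1/2}=J\Lambda J^\top+o(1) \tag{A.10}
$$

in operator norm. For a unit vector $x\in\mathbb R^k$, Cauchy–Schwarz gives $x^\top V^\top Ux\le\|Jx\|\,\|Ux\|_{N_h}$. Thus (A.8) and (A.9) imply

$$
\lambda_{\min}(J^\top J)\ge1-R-o(1).
$$

In particular, the $k$ nonzero eigenvalues of $J\Lambda J^\top$ stay away from zero. The top $k$ eigenspace in (A.10) is therefore within $o(1)$ of $\operatorname{range}J$.

Take any $u\in\widehat{\mathcal U}$ with $\|u\|_{N_h}=1$. The vector $\psi=N_0^{1/2}O^\top u$ is a unit vector in that eigenspace. Uniformly in $u$,

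$$
\|V^\top u\|^2=\|J^\top\psi\|^2\ge1-R-o(1),\qquad \|u\|\le1 .
$$

This proves the upper bound.

**Step 4: the lower bound for $c<c^*$.** Apply Lemma A.3 with $v$ uniform on the sphere and

$$
BB^\top=(t_0^{-1}-1)(I-vv^\top).
$$

This prior is supported on $\Theta(0,\tau)$. With $(\ell_1,\ell_2)=(\ell,1)$, we have $\Sigma_i^{-1}=t_0I-(t_0-\ell_i^{-1})vv^\top$. The posterior density is therefore proportional to $\exp(v^\top Zv)$, where now

$$
Z=\frac n2\sum_i(t_0-\ell_i^{-1})S_i .
$$

We use a standard property of this Bingham law. Write $v$ in an eigenbasis of $Z$, with coordinates $\nu_a$ and eigenvalues $z_a$. Sign changes show that $\mathbb E[vv^\top\mid Y]$ is diagonal. If $z_a\ge z_b$, then

$$
(\nu_a^2-\nu_b^2)\big(e^{z_a\nu_a^2+z_b\nu_b^2}-e^{z_a\nu_b^2+z_b\nu_a^2}\big)\ge0 .
$$

Exchanging the two coordinates gives $\mathbb E[\nu_a^2\mid Y]\ge\mathbb E[\nu_b^2\mid Y]$. Hence the bound in Lemma A.3 equals $1-\mathbb E(\hat v^\top v)^2$, where $\hat v$ is a top unit eigenvector of $Z$.

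Apply Lemmas A.1 and A.2 with one spike, $m=0$ and $T=t_0I$. Here $\delta=1$, so

$$
a_i=\frac{b_i}{1+b_i}=\frac R{t_0}(t_0-\ell_i^{-1}).
$$

Thus $\hat v$ is a bottom eigenvector of $P_1$. The second smallest eigenvalue of $P_1$ is at least $\gamma$, and $\|P_1u_1\|\to0$ because $\Sigma$ is bounded. It follows that $\hat v=\pm u_1/\|u_1\|+o(1)$. Therefore $(\hat v^\top v)^2\to1/(1+\rho)=1-R$, and bounded convergence gives $\liminf\mathcal R_n\ge R$.

**Step 5: the lower bound for $c\ge c^*$.** Fix $c'<c^*$, and increase the number of pairs to $\lceil d/c'\rceil$. Additional data cannot increase the minimax risk, so Step 4 gives $\liminf\mathcal R_n\ge R(\lambda_k,c',\tau)$. This tends to $1$ as $c'\uparrow c^*$. ∎

### A.5 Proof of Theorem 4.2

Assume first that $\beta<1$. Stack the two samples in (A.1) to form $\Xi,G,E$, each with $2n$ rows. Then

$$
K=\Xi\Xi^\top+K_0,\qquad K_0=GT^{-1}G^\top+E\Sigma_{\mathcal E}E^\top .
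$$

Put $\nu=\operatorname{tr}T^{-1}\in[p,(1+\tau)p]$. Lemma B.1(b), applied with $x=Cn$ on a $1/4$-net of the unit sphere, gives

$$
\|GT^{-1}G^\top-\nu I\|=O(\sqrt{nd})=O(\epsilon^2\nu). \tag{A.11}
$$

**Step 1: the signal in the row space.** Let $\Pi=Y^\top K^{-1}Y$ be the projection onto the row space of $Y$. Since $YV=\Xi$, the Woodbury identity gives

$$
V^\top\Pi V=\Gamma(I+\Gamma)^{-1},\qquad\Gamma=\Xi^\top K_0^{-1}\Xi . \tag{A.12}
$$

Let $\Pi_0$ project onto $\ker E^\top$. By (A.11),

$$
K_0^{-1}\succeq\big((1+o(1))\nu I+E\Sigma_{\mathcal E}E^\top\big)^{-1}\succeq(1-o(1))\nu^{-1}\Pi_0 .
$$

The projection $\Pi_0$ is uniformly distributed, has rank $2n-m$, and is independent of $\Xi$. Its compression to $\operatorname{range}\Xi$ therefore tends to $(1-\beta/2)I_k$. Also $\Xi^\top\Xi\succeq(2-o(1))n\lambda_kI$. Hence

$$
\liminf\lambda_{\min}(\Gamma)\ge g_*:=\frac{2-\beta}{(1+\tau)c_A}.
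$$

The squared cosines between $\operatorname{range}(\Pi V)$ and $\mathcal U_A$ are the eigenvalues of $V^\top\Pi V$. So $\operatorname{range}(\Pi V)$ has loss at most $(1+g_*)^{-1}+o(1)$, which is the claimed value.

**Step 2: Algorithm 2 finds this space.** Since $k+m<2n$, (A.11) gives $\lambda_{\min}(K)=\nu(1+O(\epsilon^2))$. Thus

$$
\widetilde K=\Xi\Xi^\top+E\Sigma_{\mathcal E}E^\top+\Delta,\qquad \tfrac12\epsilon\nu I\preceq\Delta\preceq2\epsilon\nu I .
$$

The value $x^\top K_\star x$ is the minimum over $x'\in\mathbb R^n$ of the quadratic form of $\widetilde K$ at $(x,x')$. We have

$$
\|\Xi_1^\top x+\Xi_2^\top x'\|^2\ge\tfrac12\|\Xi_1^\top x\|^2-\|\Xi_2^\top x'\|^2,
$$

and $\|\Xi_2\|^2=O(n)=o(\epsilon\nu)$. Therefore $K_\star\succeq\Xi_1\Xi_1^\top/2$.

For $x\perp\operatorname{range}\Xi_1$, choose $x'=-E_2(E_2^\top E_2)^{-1}E_1^\top x$, or $x'=0$ if $m=0$. This cancels the term containing $\Sigma_{\mathcal E}$. Since $\beta<1$, Lemma B.1(a) gives $\|x'\|\le C\|x\|$, and so $x^\top K_\star x\le C\epsilon\nu\|x\|^2$. The $(k+1)$st largest eigenvalue of $K_\star$ is thus $O(\epsilon d)$.

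Together, these two bounds give $\|(I-\widehat W\widehat W^\top)\Xi_1\|^2=o(d)$. Also $\|\Xi_2\|^2=o(d)$ and $\|Y^\top K^{-1}\|=O(d^{-1/2})$. Hence

$$
Y^\top K^{-1}\binom{\widehat W\widehat W^\top\Xi_1}{0}=Y^\top K^{-1}\Xi+o(1)=\Pi V+o(1).
$$

The columns on the left lie in $\widehat{\mathcal U}$. By Step 1, the singular values of $\Pi V$ stay away from zero. So $\widehat{\mathcal U}$ is within $o(1)$ of $\operatorname{range}(\Pi V)$. This proves the almost sure upper bound along every parameter sequence, and hence the bound on the maximal risk.

**Step 3: the lower bound for $\beta<1$.** In Lemma A.3, take $T^{-1}=(1+\tau)I$ and $\Sigma_{\mathcal E}=d^2I$, and rotate the whole configuration uniformly. The nonzero eigenvalues of $EE^\top$ exceed $1$, so (A.11) gives

$$
K_0^{-1}\preceq(1+o(1))\nu^{-1}\Pi_0+d^{-2}I .
$$

Now $\nu\sim(1+\tau)d$ and $\|\Xi\|^2\sim2n\lambda_k$. Thus $\limsup\Gamma\le g_*$, and (A.12) gives $\limsup\|\Pi v\|^2\le g_*/(1+g_*)$. Lemmas A.3 and B.4 yield $\liminf\mathcal R_n\ge(1+g_*)^{-1}$.

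**Step 4: the lower bound for $\beta>1$.** In Lemma A.3, fix a subspace $\mathcal F$ of dimension $m+1$, with projection $\Pi_{\mathcal F}$. Draw $v$ uniformly from its unit sphere, and set

$$
BB^\top=2\lambda_k(\Pi_{\mathcal F}-vv^\top).
$$

Then $\Sigma_1=I+2\lambda_k\Pi_{\mathcal F}$ does not depend on $v$. The only informative data are the coordinates of $Y_2$ in $\mathcal F$. In an adapted basis, they form the matrix $[\xi,\sqrt{1+2\lambda_k}\,E_2]$, with $\xi$ standard Gaussian. If $\Pi'$ projects onto its row space, then

$$
\|\Pi'v\|^2\le\frac{\xi^\top(E_2E_2^\top)^{-1}\xi}{1+2\lambda_k}\to0 .
$$

Here we used $\lambda_{\min}(E_2E_2^\top)\gtrsim n$, which holds because $\beta>1$, and $\lambda_k\to\infty$. Since $m+1-n\to\infty$, Lemmas A.3 and B.4 give $\mathcal R_n\to1$. ∎

## B Preliminary Lemmas

**Lemma B.1 (Gaussian concentration [16, 17]).** *Let $G\in\mathbb R^{n\times p}$ and $g\in\mathbb R^p$ be standard Gaussian, let $M$ be deterministic, and let $x>0$.*

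*(a) With probability at least $1-2e^{-x^2/2}$, every unit vector $u$ satisfies $\big|\|Gu\|-\sqrt n\big|\le\sqrt p+x$.*

*(b) With probability at least $1-2e^{-x}$, we have $|g^\top Mg-\operatorname{tr}M|\le C(\|M\|_F\sqrt x+\|M\|x)$.*

The next lemma is a standard consequence of the Slepian and Gordon inequalities [18]. Its use to compute a sharp optimal value follows the approach of [19].

**Lemma B.2 (Gaussian comparison).** *Let $G\in\mathbb R^{n\times p}$, $g\in\mathbb R^p$ and $h\in\mathbb R^n$ be independent and standard Gaussian. For $a\in\mathbb R$ and a continuous function $\varphi$ on the unit sphere,*

$$
\mathbb P\big(\exists u:a\|Gu\|^2>\varphi(u)\big)\le2\,\mathbb P\big(\exists u:a(\|h\|+g^\top u)_+^2>\varphi(u)\big).
$$

**Proof.** Let $z$ be an independent standard normal variable. For unit vectors $u,w$, compare the processes $w^\top Gu+z$ and $h^\top w+g^\top u$. Their covariances differ by $(1-u^\top u')(1-w^\top w')$, which is nonnegative and vanishes when $u=u'$.

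For any continuous $f$ on a subset of the sphere, Slepian's inequality gives

$$
\mathbb P(\exists u:\|Gu\|+z>f(u))\le\mathbb P(\exists u:\|h\|+g^\top u>f(u)).
$$

Gordon's inequality gives the same bound with $<$ in both events. Conditioning on the sign of $z$ removes it at the cost of a factor $2$.

Take $f=\sqrt{\varphi/a}$. For $a>0$ and $\varphi\ge0$, use the first bound. For $a<0$, use the second on $\{\varphi<0\}$. The remaining cases are immediate. ∎

**Lemma B.3 (Silverstein and Bai [20, Theorem 1.1]).** *Let $W_i=G_i^\top G_i/n$ for independent standard Gaussian $G_1,G_2\in\mathbb R^{n\times p}$, with $p/n\to c\in(0,\infty)$. Let $\Delta$ be deterministic and symmetric, with spectral distribution converging to a probability measure $\pi$. For real $a_1,a_2$ and $z\in\mathbb C^+$, the quantity $n^{-1}\operatorname{tr}(\Delta-a_1W_1-a_2W_2-z)^{-1}$ converges almost surely to the unique solution $\zeta\in\mathbb C^+$ of*

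$$
\zeta=c\int\frac{d\pi(t)}{t-z-\sum_ia_i/(1-a_i\zeta)} .
$$

Changing one row changes this normalized trace by $O(1/n)$. By the bounded differences inequality, the convergence holds under any coupling of the samples.

**Lemma B.4 (Row space bound).** *Let $Y\in\mathbb R^{r\times p}$ with $r<p$, and let $v$ be a random unit vector. Suppose that $(YO^\top,Ov)$ has the law of $(Y,v)$ for every orthogonal $O$. If $\Pi$ projects onto the row space of $Y$, then*

$$
\mathbb E\big\|\mathbb E[vv^\top\mid Y]\big\|\le\mathbb E\|\Pi v\|^2+\frac1{p-r}.
$$

**Proof.** Given $Y$, the law of $v$ is invariant under orthogonal maps of $\ker Y$. Its second moment matrix is therefore block diagonal. The block on the row space has trace $\mathbb E[\|\Pi v\|^2\mid Y]$. The block on $\ker Y$ is a multiple of the identity, has trace at most $1$, and has dimension at least $p-r$. ∎
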